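# A Short Proof of Sim's Superlinear Convergence Theorem for a Predictor-Corrector Interior Point Algorithm using the HKM Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sim proved that an infeasible predictor-corrector algorithm with the dual HKM direction converges superlinearly on a linear semi-definite feasibility problem, provided that strict complementarity holds and the starting point satisfies a certain linear condition. We give a short, self-contained proof, and improve the rate to quadratic. The proof has two steps. First, Sim's hypotheses force one matrix of the strictly complementary solution to be positive definite, so they hold only for strictly feasible problems. Second, on any monotone semi-definite linear complementarity problem (SDLCP) with such a solution, the algorithm either terminates or drives the duality gap to zero Q-quadratically, from every admissible starting point. We also prove in a few lines Sim's sufficient condition for superlinear convergence on monotone SDLCPs with a strictly complementary solution.

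**Keywords:** Semi-definite linear complementarity problem; Linear semi-definite feasibility problem; Interior point method; Quadratic convergence; HKM direction.

**AMS Subject Classification:** 90C51; 90C22; 90C33

## 1 Introduction.

The predictor-corrector method of Mizuno, Todd and Ye [3] reduces the duality gap of a linear program quadratically [13]. The same is true for monotone linear complementarity problems with a strictly complementary solution [12].

Semi-definite programs (SDPs) are harder. Kojima, Shida and Shindoh [1] exhibited an obstacle to extending these results, and obtained superlinear convergence under extra assumptions by forcing the iterates towards the central path. Luo, Sturm and Zhang [2] used shrinking neighborhoods. Potra and Sheng [7, 8] left the algorithm unchanged, and gave conditions on its iterates that imply superlinear convergence. A recent higher-order method with the AHO direction is studied in [4].

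Sim [9] obtained two results for the unchanged algorithm with the dual HKM direction, both under strict complementarity. His Theorem 4.3 is a sufficient condition for superlinear convergence, expressed through off-central paths. His main result, Theorem 5.1, gives superlinear convergence on linear semi-definite feasibility problems under a condition on the starting point. Its proof bounds a family of off-central paths uniformly, rescales their differential equation, estimates the blocks of matrix square roots, and passes to the limit along subsequences. The NT direction is treated in [10], and [11] invokes the theorem in a study of the homogeneous model. Statements and numbers quoted from [9] are those of the preprint of December 6, 2009.

Our proof of the main result needs none of these steps. We observe that its hypotheses produce a solution $(X^*,Y^*)$ with $X^*\succ0$ or $Y^*\succ0$. Two applications of monotonicity then give quadratic convergence. The first shows that one matrix of the iterate is of the order of the duality gap. The second compares the full predictor step with a solution of the linear equations close to the iterate.

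Both devices have precedents. The first is standard for infeasible methods; see [6, 8] and [9, Proposition 3.1]. Comparison with a nearby solution underlies [12, 13] and the criteria of Potra and Sheng [7, 8], which are the closest earlier arguments. For SDPs, those criteria would also yield superlinear convergence after our observation. We do not use them, since a direct estimate is short and gives the quadratic rate. What we add is the observation, which we have not found in the literature, and this direct estimate.

Section 2 describes the problem and the algorithm, and Section 3 scales the Newton system and bounds the iterates. Section 4 proves quadratic convergence when $X^*\succ0$ or $Y^*\succ0$, and then Sim's Theorem 4.3. Section 5 deduces his Theorem 5.1. The appendix recalls why the algorithm is well defined, so no proof depends on a cited result.

### 1.1 Notations and Common Definitions.

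We write $S^n$ for the real symmetric $n\times n$ matrices, $M\bullet N=\mathrm{Tr}(M^TN)$, and $\mathrm{sym}(M)=(M+M^T)/2$. Matrix norms are Frobenius norms. The Moore-Penrose inverse of a linear map $\mathcal A$ is $\mathcal A^+$.

Bounds written with $O(\cdot)$ hold for all iterations $k\ge0$. Their constants may depend on the problem, a fixed solution, the parameters and the starting point, but not on $k$. The symbol $o(\cdot)$ refers to $k\to\infty$.

## 2 Definitions of a SDLCP and the Algorithm.

Let $\tilde n=n(n+1)/2$, let $\mathcal A,\mathcal B:S^n\to\mathbb R^{\tilde n}$ be linear, and let $q\in\mathbb R^{\tilde n}$. The SDLCP asks for $X,Y\in S^n$ with
$$XY=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad X,Y\succeq0. \tag{1}$$

**Assumption 2.1** *The problem is monotone: if $X,Y\in S^n$ and $\mathcal A(X)+\mathcal B(Y)=0$, then $X\bullet Y\ge0$.*

**Assumption 2.2** *Problem (1) has a solution $(X^*,Y^*)$ that is strictly complementary, that is, $X^*+Y^*\succ0$.*

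Both assumptions are in force throughout. After an orthogonal change of basis,
$$X^*=\mathrm{Diag}(\Lambda_1,0),\qquad Y^*=\mathrm{Diag}(0,\Lambda_2),\qquad \Lambda_1,\Lambda_2\succ0.$$
All matrices are partitioned in the same way into blocks $M_{11},M_{12},M_{21},M_{22}$. The second diagonal block is absent when $X^*\succ0$, and the first is absent when $Y^*\succ0$.

The algorithm works in the neighborhoods
$$\mathcal N(\beta,\tau)=\{(X,Y):\ X,Y\succ0,\ \|Y^{1/2}XY^{1/2}-\tau I\|\le\beta\tau\}.$$
The dual HKM direction $(U,V)\in S^n\times S^n$ at $(X,Y)$, with target $\nu$ and residual $r$, solves
$$\mathrm{sym}\big(Y^{1/2}(XV+UY)Y^{-1/2}\big)=\nu I-Y^{1/2}XY^{1/2},\qquad \mathcal A(U)+\mathcal B(V)=-r. \tag{2}$$

The following is the algorithm of [8], in the form of [9, Algorithm 4.1], with the stopping tolerance set to zero.

**Algorithm 2.1** *Fix $0<\beta_1<\beta_2<1/2$ with $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1$, and put $\gamma=\beta_2-\beta_1$. Take $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$, where $\tau_0=X_0\bullet Y_0/n$. Given $(X,Y,\tau)=(X_k,Y_k,\tau_k)$, do the following.*

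*(a1) Solve (2) with $\nu=0$ and $r=r_k:=\mathcal A(X)+\mathcal B(Y)-q$. Put*
$$\delta_k=\frac1\tau\|Y^{1/2}UVY^{-1/2}\|,\qquad \alpha_1=\frac{2}{1+\sqrt{1+4\delta_k/\gamma}}.$$

*(a2) Choose any $\bar\alpha\in[\alpha_1,1]$ such that $(X+\alpha U,Y+\alpha V)\in\mathcal N(\beta_2,(1-\alpha)\tau)$ for all $\alpha\in[0,\bar\alpha]$ with $\alpha<1$. Set $(\bar X,\bar Y)=(X,Y)+\bar\alpha(U,V)$ and $\tau_{k+1}=(1-\bar\alpha)\tau$. If $\bar\alpha=1$, stop: $(\bar X,\bar Y)$ solves (1).*

*(a3) Solve (2) at $(\bar X,\bar Y)$ with $\nu=\tau_{k+1}$ and $r=0$. Add this direction to $(\bar X,\bar Y)$ to obtain $(X_{k+1},Y_{k+1})$.*

The next statement is the basic property of the algorithm, due for SDPs to Potra and Sheng [8, Theorem 2.6]. Its proof is recalled in the appendix.

**Proposition 2.1** *Algorithm 2.1 is well defined. Its iterates satisfy $(X_k,Y_k)\in\mathcal N(\beta_1,\tau_k)$ and $r_k=\psi_kr_0$, where $\psi_k=\tau_k/\tau_0\in(0,1]$.*

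Writing $\mu_k=X_k\bullet Y_k/n$, we therefore have
$$(1-\beta_1)\tau_k\le\mu_k\le(1+\beta_1)\tau_k,\qquad Y_k^{-1}\preceq\frac{X_k}{(1-\beta_1)\tau_k}. \tag{3}$$
As in [9], *superlinear convergence* means $\tau_{k+1}/\tau_k\to0$.

The definition of $\alpha_1$ gives $\gamma(1-\alpha_1)=\delta_k\alpha_1^2\le\delta_k\alpha_1$. Hence
$$\frac{\tau_{k+1}}{\tau_k}\le1-\alpha_1\le\frac{\delta_k}{\gamma+\delta_k}. \tag{4}$$
Our task is thus to estimate $\delta_k$. We usually drop the subscript $k$.

## 3 An Investigation on System (2) and the Iterates.

For $(X,Y)\in\mathcal N(\beta,\tau)$ with $\beta<1$, put
$$x=\frac1\tau Y^{1/2}XY^{1/2},\qquad u=\frac1\tau Y^{1/2}UY^{1/2},\qquad v=Y^{-1/2}VY^{-1/2},$$
and define a self-adjoint operator on $S^n$ by $Lw=\mathrm{sym}(xw)$. The first equation in (2) becomes
$$u+Lv=(\nu/\tau)I-x. \tag{5}$$
We have $LI=x$ and $U\bullet V=\tau\,u\bullet v$. In the predictor step, $\delta=\|uv\|$. The eigenvalues of $x$ lie in $[1-\beta,1+\beta]$, so
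$$w\bullet Lw\ge(1-\beta)\|w\|^2,\qquad \|Lw\|\le(1+\beta)\|w\|\qquad(w\in S^n). \tag{6}$$

We need only one bound on the iterates.

**Proposition 3.1** *The iterates satisfy*
$$\mathrm{Tr}\,Y_{11}+\mathrm{Tr}\,X_{22}=O(\tau),\qquad \mathrm{Tr}\,X_{11}+\mathrm{Tr}\,Y_{22}=O(1).$$
*In particular, $Y=O(\tau)$ if $X^*\succ0$, and $X=O(\tau)$ if $Y^*\succ0$.*

**Proof:** Put $Z=(1-\psi)X^*+\psi X_0$ and $S=(1-\psi)Y^*+\psi Y_0$. The pairs $(Z,S)$ and $(X,Y)$ have the same residual $\psi r_0$. Monotonicity gives $(X-Z)\bullet(Y-S)\ge0$, that is,
$$Z\bullet Y+X\bullet S\le X\bullet Y+Z\bullet S.$$
The right side is $O(\tau)$, by (3) and $X^*\bullet Y^*=0$. Choose $c>0$ with $X_0,Y_0,\Lambda_1,\Lambda_2\succeq cI$. Then $Z\succeq c\,\mathrm{Diag}(I,\psi I)$ and $S\succeq c\,\mathrm{Diag}(\psi I,I)$. So the left side is at least
$$c\,(\mathrm{Tr}\,Y_{11}+\mathrm{Tr}\,X_{22})+c\,\psi\,(\mathrm{Tr}\,X_{11}+\mathrm{Tr}\,Y_{22}).$$
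All these traces are nonnegative and $\psi=\tau/\tau_0$, so the bounds follow. **QED**

## 4 Sufficient Conditions for Superlinear Convergence.

Our first condition concerns the problem alone.

**Theorem 4.1** *Suppose that the monotone SDLCP (1) has a solution with $X^*\succ0$ or $Y^*\succ0$. Then for every starting point allowed in Algorithm 2.1 there is $K>0$ such that, at every iteration,*
$$\tau_{k+1}\le\frac{K\tau_k^2}{1+K\tau_k}. \tag{7}$$
*Consequently, either the algorithm stops at a solution, or $\tau_k$ and $\mu_k$ tend to zero Q-quadratically.*

**Proof:** Such a solution is strictly complementary, so Proposition 3.1 applies. Let $(U,V)$ be the predictor direction. Then $\mathcal A(X+U)+\mathcal B(Y+V)=q$, and monotonicity gives
$$(X+U-\tilde X)\bullet(Y+V-\tilde Y)\ge0\quad\text{whenever}\quad\mathcal A(\tilde X)+\mathcal B(\tilde Y)=q. \tag{8}$$
The symmetric matrices $\tilde X,\tilde Y$ need not be semi-definite. We show that $\delta=O(\tau)$.

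*Case $X^*\succ0$.* Here $Y^*=0$, $q=\mathcal A(X^*)$ and $Y=O(\tau)$. Put
$$D=\mathcal A^+\mathcal A(X-X^*)=\mathcal A^+\big(\psi r_0-\mathcal B(Y)\big)=O(\tau).$$
Then $\mathcal A(X-D)=q$, and (8) with $(\tilde X,\tilde Y)=(X-D,0)$ gives $(U+D)\bullet(Y+V)\ge0$. After scaling, this reads
$$(u+d)\bullet w\ge0,\qquad\text{where } w=I+v,\quad d=\tfrac1\tau Y^{1/2}DY^{1/2}=O(\tau).$$
By (5), $u=-Lw$. So (6) gives
$$(1-\beta_1)\|w\|^2\le w\bullet Lw\le d\bullet w\le\|d\|\,\|w\|.$$
Thus $w=O(\tau)$. It follows that $u=O(\tau)$ and $v=O(1)$, so $\delta=\|uv\|=O(\tau)$.

*Case $Y^*\succ0$.* Here $X^*=0$, $q=\mathcal B(Y^*)$ and $X=O(\tau)$. By (3), $Y^{-1}=O(1)$. Put
$$D=\mathcal B^+\mathcal B(Y-Y^*)=\mathcal B^+\big(\psi r_0-\mathcal A(X)\big)=O(\tau).$$
Then $\mathcal B(Y-D)=q$, and (8) with $(\tilde X,\tilde Y)=(0,Y-D)$ gives $(X+U)\bullet(V+D)\ge0$. After scaling, this reads
$$(x+u)\bullet(v+d)\ge0,\qquad\text{where } d=Y^{-1/2}DY^{-1/2}=O(\tau).$$
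By (5), $x+u=-Lv$. So (6) gives
$$(1-\beta_1)\|v\|^2\le v\bullet Lv\le-d\bullet Lv\le(1+\beta_1)\|d\|\,\|v\|.$$
Thus $v=O(\tau)$ and $u=O(1)$, and again $\delta=O(\tau)$.

Choose $K$ with $\delta_k\le K\gamma\tau_k$ for all $k$. Then (4) gives (7). In particular $\tau_{k+1}/\tau_k\le K\tau_0/(1+K\tau_0)<1$, so $\tau_k\to0$ if the algorithm does not stop. The assertion about $\mu_k$ follows from (3). **QED**

The second condition is Sim's. It allows both diagonal blocks to be present, and it is not needed in Section 5. The *off-central path* through the $k$th iterate is the solution $(X^k(\mu),Y^k(\mu))$ of
$$\mathrm{sym}\big(Y^{1/2}(XY'+X'Y)Y^{-1/2}\big)=\frac{Y^{1/2}XY^{1/2}}{\mu},\qquad \mathcal A(X')+\mathcal B(Y')=\frac{\mathcal A(X)+\mathcal B(Y)-q}{\mu}$$
that equals $(X_k,Y_k)$ at $\mu=\mu_k$. Only its tangent at that point matters. By comparison with (2), this tangent is $-(U,V)/\mu_k$, where $(U,V)$ is the predictor direction.

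**Theorem 4.2** ([9, Theorem 4.3]) *Under Assumptions 2.1 and 2.2, suppose that Algorithm 2.1 generates an infinite sequence with*
$$G_k:=(X^k)'(\mu_k)\,(Y^k)'(\mu_k)=\begin{pmatrix}o(\mu_k^{-1})&o(\mu_k^{-3/2})\\ o(\mu_k^{-1/2})&o(\mu_k^{-1})\end{pmatrix}.$$
*Then the convergence is superlinear.*

**Proof:** Let $T=\mathrm{Diag}(\sqrt\tau I,I)$. By (3), the hypothesis says that $TGT^{-1}=o(1/\tau)$. Proposition 3.1 and (3) give
$$\|Y^{1/2}T^{-1}\|^2=\frac{\mathrm{Tr}\,Y_{11}}{\tau}+\mathrm{Tr}\,Y_{22}=O(1),\qquad \|TY^{-1/2}\|^2\le\frac{\tau\,\mathrm{Tr}\,X_{11}+\mathrm{Tr}\,X_{22}}{(1-\beta_1)\tau}=O(1).$$
Since $UV=\mu^2G$, we obtain
$$\delta\le\frac{\mu^2}{\tau}\,\|Y^{1/2}T^{-1}\|\,\|TGT^{-1}\|\,\|TY^{-1/2}\|=o(1).$$
Now apply (4). **QED**

## 5 Superlinear Convergence for Feasibility Problems.

Let $A_1,\dots,A_m\in S^n$ be linearly independent, with span $\mathcal M$. Consider the SDP pair
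$$(\mathcal P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$
$$(\mathcal D)\quad\max\Big\{b^Ty:\ \sum_iy_iA_i+Y=C,\ Y\succeq0\Big\}.$$
Let $B_1,\dots,B_{\tilde n-m}$ be a basis of $\mathcal M^\perp$. The optimality conditions form a SDLCP with linear equations $A_i\bullet X=b_i$ and $B_j\bullet Y=B_j\bullet C$. It is monotone, because the homogeneous equations say $X\in\mathcal M^\perp$ and $Y\in\mathcal M$. The pair is a *linear semi-definite feasibility problem* if $C=0$ or $b=0$.

To state his condition on the starting point, Sim applies block Gaussian elimination to the $A_i$ [9, (14)]. This gives a basis of $\mathcal M$ in three groups:

- in the first, the $11$-blocks are linearly independent;
- in the second, the $11$-blocks vanish and the $12$-blocks are linearly independent;
- in the third, both blocks vanish.

The third group is therefore a basis of $\{A\in\mathcal M:A_{11}=0,\ A_{12}=0\}$. His condition (51), for $C=0$, asks that $X_0$ be orthogonal to this group. Equivalently,
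$$A\bullet X_0=0\quad\text{for all }A\in\mathcal M\text{ with }A_{11}=0,\ A_{12}=0. \tag{9}$$
The $B_j$ are treated likewise, with the diagonal blocks interchanged. His condition (52), for $b=0$, is
$$B\bullet Y_0=0\quad\text{for all }B\in\mathcal M^\perp\text{ with }B_{22}=0,\ B_{12}=0. \tag{10}$$

**Proposition 5.1** *Let Assumption 2.2 hold, and let $X_0,Y_0\succ0$. If $C=0$, then (9) holds if and only if $X^*\succ0$. If $b=0$, then (10) holds if and only if $Y^*\succ0$.*

**Proof:** Let $C=0$. Then $Y^*\in\mathcal M$, and $Y^*_{11}=0$, $Y^*_{12}=0$. So (9) gives $Y^*\bullet X_0=0$. As $X_0\succ0$ and $Y^*\succeq0$, this forces $Y^*=0$, and strict complementarity gives $X^*\succ0$. Conversely, if $X^*\succ0$, then $A_{11}=A$ and (9) is trivial.

Let $b=0$. Then $X^*\in\mathcal M^\perp$, and $X^*_{22}=0$, $X^*_{12}=0$. So (10) gives $X^*\bullet Y_0=0$, whence $X^*=0$ and $Y^*\succ0$. Conversely, if $Y^*\succ0$, then $B_{22}=B$ and (10) is trivial. **QED**

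We can now prove Sim's main theorem, with the improved rate.

**Theorem 5.1** (cf. [9, Theorem 5.1]) *Apply Algorithm 2.1 to a linear semi-definite feasibility problem with a strictly complementary solution. Suppose that the starting point satisfies (9) in case $C=0$, or (10) in case $b=0$. Then either the algorithm stops at a solution, or it converges superlinearly. In the latter case, $\tau_k$ and $\mu_k$ tend to zero Q-quadratically.*

**Proof:** By Proposition 5.1, $X^*\succ0$ or $Y^*\succ0$. Apply Theorem 4.1. **QED**

**Corollary 5.1** (cf. [9, Corollary 5.1]) *Suppose that $C=0$ and $(\mathcal P)$ has a feasible $X\succ0$, or that $b=0$ and $(\mathcal D)$ has a feasible point with $Y\succ0$. Then the conclusion of Theorem 5.1 holds for every starting point allowed in Algorithm 2.1.*

**Proof:** The pair $(X,0)$, respectively $(0,Y)$, solves (1). Apply Theorem 4.1. **QED**

**Remark 5.1** Proposition 5.1 shows that (9) and (10) restrict the problem rather than the starting point. For example, take $C=0$, $A_1=\mathrm{Diag}(1,0)$, $A_2=\mathrm{Diag}(0,1)$ and $b=(1,0)^T$. The solution $(X^*,Y^*)=(A_1,A_2)$ is strictly complementary, but (9) requires $(X_0)_{22}=0$, which no $X_0\succ0$ satisfies.

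Thus Theorem 5.1 of [9], which is proved above in full, covers the same problems as its corollary. It does not supply a suitable starting point for every strictly complementary feasibility problem, as the abstract of [9] suggests. Whether such a point always exists without strict feasibility is not decided here.

## Appendix: Proof of Proposition 2.1.

The argument is standard [5, 8], and we use the scaling (5), (6). System (2) is square. A solution of its homogeneous version has $0\le u\bullet v=-v\bullet Lv$, so $u=v=0$. Hence the directions exist and are unique. The predictor multiplies both the residual and $\tau$ by $1-\bar\alpha$, and the corrector does not change the residual. This gives $r_k=\psi_kr_0$.

For $\hat X\in S^n$, $\hat Y\succ0$, an invertible $P$ and a real $t$, we have Monteiro's inequality [5]
$$\|\hat Y^{1/2}\hat X\hat Y^{1/2}-tI\|\le\|\mathrm{sym}(P\hat X\hat YP^{-1})-tI\|. \tag{11}$$
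Indeed, $M=P\hat X\hat YP^{-1}-tI$ is similar to the symmetric matrix on the left, and $\mathrm{Tr}(M^2)=\|\mathrm{sym}\,M\|^2-\|M-\mathrm{sym}\,M\|^2$.

*Predictor.* Let $(X,Y)\in\mathcal N(\beta_1,\tau)$, and let $0\le\alpha\le\alpha_1$ with $\alpha<1$. By (5),
$$\mathrm{sym}\big((x+\alpha u)(I+\alpha v)\big)-(1-\alpha)I=(1-\alpha)(x-I)+\alpha^2\mathrm{sym}(uv).$$
The norm of this matrix is at most $(1-\alpha)\beta_1+\alpha^2\delta\le(1-\alpha)\beta_2$. So the product $(x+\alpha u)(I+\alpha v)$ has positive definite symmetric part and is nonsingular. By continuity, both factors stay positive definite. Now (11) with $P=Y^{1/2}$ shows that $\bar\alpha=\alpha_1$ is admissible in (a2). If a step $\bar\alpha=1$ is taken, letting $\alpha\to1$ shows that $(\bar X,\bar Y)$ solves (1).

*Corrector.* Scale at $(\bar X,\bar Y)\in\mathcal N(\beta_2,\tau_{k+1})$. Then $u+Lv=I-x$ and $u\bullet v\ge0$, so
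$$\|L^{-1/2}u\|^2+\|L^{1/2}v\|^2\le\|L^{-1/2}(I-x)\|^2\le\frac{\beta_2^2}{1-\beta_2}.$$
By (6), $\|v\|\le\beta_2/(1-\beta_2)<1$, so $Y_{k+1}\succ0$. Also,
$$\|uv\|\le\sqrt{\frac{1+\beta_2}{1-\beta_2}}\cdot\frac{\beta_2^2}{2(1-\beta_2)}\le\frac{\beta_2^2}{2(1-\beta_2)^2}\le\beta_1.$$
Since $\mathrm{sym}((x+u)(I+v))-I=\mathrm{sym}(uv)$, inequality (11) with $P=\bar Y^{1/2}$ gives
$$\|Y_{k+1}^{1/2}X_{k+1}Y_{k+1}^{1/2}-\tau_{k+1}I\|\le\beta_1\tau_{k+1}.$$
This also shows $X_{k+1}\succ0$, and completes the induction on $k$. **QED**
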